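\documentclass[letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\def\q{\mathbf{q}}
\def\p{\mathbf{p}}
\def\m{\mathbf{m}}
\def\rr{\mathbf{r}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\Z{\mathbb{Z}}

\title{From Maximum Circulation to Kemeny's Method:\\ An Axiomatic Classification of Cycle-Removal Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atkinson, Ganz, Hochbaum and Orlin aggregate pairwise votes by deleting a maximum circulation from the vote graph. We ask which ranking rules can be justified by deleting \emph{some} circulation. We consider rules that assign a set of rankings with ties to every vote graph on every finite set of alternatives, and that satisfy neutrality, reinforcement, continuity, and an independence condition for alternatives that appear in no vote. Among these rules we determine all those that overrule only cycles of votes. They form a discrete family. For each integer $t\ge1$ there is a \emph{staircase rule}, whose loss is the hinge loss divided by $t$ and rounded up. The case $t=1$ is the maximum circulation method. The limit $t=\infty$ is Kemeny's method, which appears in two versions that differ only in ties. There are no other rules. Within this class, the maximum circulation method is the only rule for which one circulation always justifies all of the chosen rankings, and every other rule is NP-hard to compute.
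\end{abstract}

\section{Introduction}

When pairwise votes conflict, every ranking of the alternatives overrules some of them. An aggregation method should be able to tell the overruled voters why their votes were set aside. \citet{AGHO} propose one such reason: the votes on a directed cycle cancel one another. They delete a maximum circulation, that is, a union of cycles containing as many votes as possible. They show that a suitable choice of this circulation leaves a unique \emph{strong partial order}, which can be computed by network flow. They contrast their method with that of \citet{Kemeny}, which deletes as few votes as possible and does not require them to form cycles.

The cancellation argument applies to any circulation, so it does not explain why a maximum one should be deleted. Say that a circulation \emph{justifies} a ranking if the ranking strictly agrees with every vote that is left after the circulation is deleted. A \emph{cycle-removal rule} is a rule that chooses only rankings that can be justified. Which cycle-removal rules behave consistently from one electorate to another?

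Our main consistency requirement is \emph{reinforcement}: if two electorates have chosen rankings in common, then the combined electorate chooses exactly those rankings. We also require neutrality, continuity, and a condition that allows an alternative appearing in no vote to be placed in any tier, or above or below all others. Rules must be defined on all vote graphs, and the rankings they return may contain ties. We do not assume that a rule optimizes an objective function.

The answer involves a family of loss functions. Assign an integer score $y_i$ to each alternative $i$, and let $q_{ij}$ be the number of votes for $i$ over $j$. The \emph{staircase rule} with step $t$ minimizes
\begin{equation}\label{eq:stair}
\sum_{i\ne j} q_{ij}\left\lceil \frac{\max\{y_j-y_i+1,\,0\}}{t}\right\rceil .
\end{equation}
For $t=1$ this is the dual of the maximum circulation problem. Once $t$ reaches the number of alternatives, it is Kemeny's problem. For rules that meet the four requirements above, we prove the following.

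\begin{enumerate}
\item The cycle-removal rules are exactly the staircase rules with $t=1,2,3,\dots$ and two versions of Kemeny's method, which charge $1$ and $1/2$, respectively, for a tied vote (Theorems~\ref{thm:suff} and~\ref{thm:main}).
\item The maximum circulation rule is the only one for which a single circulation always justifies all of the chosen rankings (Theorem~\ref{thm:unique}).
\item For every other cycle-removal rule, finding a chosen ranking is NP-hard (Theorem~\ref{thm:hard}).
\end{enumerate}

Thus the two methods contrasted by \citet{AGHO} are the two ends of one family. Moreover, either of the goals stated by those authors, uniqueness (in the sense of item 2) and efficiency (if $\mathrm{P}\ne\mathrm{NP}$), singles out their method within the family.

Objective (\ref{eq:stair}) is an instance of the separation model of \citet{HL}. The case $t=1$ is the agony of \citet{Gupte}, who established its duality with maximum circulation. \citet{Tatti} studied other penalties in this model, and showed that convex penalties are tractable and that a broad class of concave penalties is NP-hard. These papers take the loss as given, whereas we derive it. We are not aware of an earlier axiomatic characterization of the maximum circulation method, or of earlier work on the rules with $1<t<\infty$.

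Characterizations by reinforcement and continuity go back to \citet{Smith} and \citet{Young}. For rules that return linear orders, \citet{YL} characterized Kemeny's method by neutrality, reinforcement and a Condorcet condition. \citet{Lederer} and \citet{LPW} give further characterizations in that setting. For rules that return two tiers, \citet{BP} characterized the Borda mean rule, and \citet{Zwicker} related the complexity of Kemeny-type rules with a given number of tiers to the cyclic component of the votes. Our ballots are single comparisons, so our theorem does not formally contain these results. It also differs from them in allowing any number of tiers of any size. It imposes no Condorcet or cancellation axiom, which would exclude all finite steps $t$.

Section~\ref{sec:prelim} states the axioms. Section~\ref{sec:stair} verifies them for the staircase rules, and Section~\ref{sec:class} proves that the list is complete. Section~\ref{sec:select} treats uniqueness and complexity.

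\section{Background and Preliminaries}\label{sec:prelim}

\noindent\textbf{Vote graphs and circulations.}
Alternatives are drawn from an infinite set. A \emph{vote graph} on a finite nonempty set $V$ is a nonnegative integer vector $\q$ indexed by the arcs $(i,j)$ with $i,j\in V$ and $i\neq j$. We write $n=|V|$. Single arcs, paths and cycles are regarded as vote graphs, and vote graphs are added as vectors. We write $C_{ij}=(i,j)+(j,i)$ for a 2-cycle. An alternative is \emph{unvoted} if it appears in no vote. A \emph{circulation} in $\q$ is a real vector $\mathbf 0\le\x\le\q$ whose inflow equals its outflow at every node.

For $S\subseteq V$, let $\mathrm{out}(S)$ and $\mathrm{in}(S)$ be the sets of arcs leaving and entering $S$. We use the theorem of \citet{Hoffman}: for integer bounds $0\le \ell_e\le q_e$, an integer circulation with $\ell_e\le x_e\le q_e$ for all $e$ exists if and only if
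\begin{equation}\label{eq:hoffman}
\sum_{e\in \mathrm{out}(S)}\ell_e\le\sum_{e\in\mathrm{in}(S)}q_e\qquad\text{for all }S\subseteq V.
\end{equation}

\noindent\textbf{Rankings and scores.}
A \emph{ranking} is an ordered partition of $V$ into nonempty \emph{tiers}. A \emph{score vector} is an element $\y\in\Z^V$, with higher scores being better. We identify rankings with the score vectors whose values form an interval of integers, up to an additive constant. For an arc $e=(i,j)$ let
\[
a_e(\y)=y_j-y_i+1 .
\]
We say that $\y$ \emph{upholds} $e$ if $a_e(\y)\le0$, \emph{ties} $e$ if $a_e(\y)=1$, and \emph{reverses} $e$ if $a_e(\y)\ge2$. In the last two cases $\y$ \emph{overrules} $e$. A circulation $\x$ in $\q$ \emph{justifies} $\y$ if $\y$ upholds every arc $e$ with $x_e<q_e$. The remainder $\q-\x$ is then acyclic.

\medskip
\noindent\textbf{Rules and axioms.}
A \emph{rule} $f$ assigns a nonempty set $f(\q)$ of rankings of $V$ to every vote graph $\q$ on every $V$. In (A2) and (A3), $\q$ and $\q'$ are arbitrary vote graphs on the same set.

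\begin{description}
\item[(A1) Neutrality.] Renaming the alternatives renames the chosen rankings in the same way.
\item[(A2) Reinforcement.] If $f(\q)\cap f(\q')\ne\emptyset$, then $f(\q+\q')=f(\q)\cap f(\q')$.
\item[(A3) Continuity.] There is an integer $\lambda\ge1$ with $f(\lambda\q+\q')\subseteq f(\q)$.
\item[(A4) Independence of unvoted alternatives.] Let $n\ge 2$ and let $z$ be unvoted. Consider a ranking in which $z$ shares its tier with another alternative, or lies in the first or last tier. This ranking is chosen if and only if the ranking obtained by deleting $z$ is chosen for the same votes on $V\setminus\{z\}$.
\item[(A5) Cycle removal.] Every ranking in $f(\q)$ is justified by some circulation in $\q$.
\end{description}

Axiom (A4) says nothing when $z$ forms an intermediate tier by itself, because deleting that tier changes the distances between the other alternatives.

\medskip
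\noindent\textbf{Maximum circulations.}
A \emph{maximum circulation} maximizes $\sum_e x_e$. The dual problem is to minimize $\sum_e q_e\max\{a_e(\y),0\}$, and both problems have integer optimal solutions \citep{Gupte,AGHO}. Fix any maximum circulation $\x$. By complementary slackness, $\y$ is dual optimal if and only if, for every arc $e$,
\begin{equation}\label{eq:cs}
x_e>0\ \Rightarrow\ a_e(\y)\ge0,\qquad\qquad x_e<q_e\ \Rightarrow\ a_e(\y)\le0 .
\end{equation}
An arc is \emph{strong} if $x_e<q_e$ in some maximum circulation. The strong partial order is the transitive closure of the strong arcs.

\section{Staircase Rules Remove Only Cycles}\label{sec:stair}

For an integer $t\ge1$ let $c_t(a)=\lceil\max\{a,0\}/t\rceil$. Let $c_\infty(a)$ be $0$ for $a\le0$ and $1$ for $a\ge1$. Let $c_K$ agree with $c_\infty$, except that $c_K(1)=1/2$. For $t\in\{1,2,\dots\}\cup\{\infty,K\}$ define
\[
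L_t(\y;\q)=\sum_e q_e\,c_t(a_e(\y)),
\]
and let $f_t(\q)$ be the set of rankings that minimize this loss. Closing a gap between score values never increases the loss. Hence the minimum over rankings equals the minimum over $\Z^V$.

We call $f_1$ the \emph{maximum circulation rule}. The rule $f_\infty$ is the 0-1 formulation of Kemeny's method used by \citet{AGHO}. The rule $f_K$ follows \citet{Kemeny} in counting a tie as half a disagreement.

A \emph{Kemeny order} is an injective score vector that reverses the fewest votes among all injective score vectors. A \emph{refinement} of $\y$ is an injective score vector that preserves all strict inequalities of $\y$.

\begin{observation}\label{obs:kem}
A score vector minimizes $L_K$ if and only if all of its refinements are Kemeny orders. It minimizes $L_\infty$ if and only if, in addition, it ties no vote. In both cases $q_{ij}=q_{ji}$ whenever $y_i=y_j$.
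\end{observation}

Indeed, $L_K$ is the expected number of reversed votes when ties are broken uniformly at random, and $L_\infty-L_K$ is half the number of tied votes. For the last statement, compare two refinements that differ by exchanging $i$ and $j$ in adjacent positions.

\begin{theorem}\label{thm:suff}
Each of the rules $f_1,f_2,\dots,f_\infty,f_K$ satisfies (A1)--(A5).
\end{theorem}

\begin{proof}
Each rule minimizes, over finitely many rankings, a neutral loss that is linear in $\q$. This gives (A1)--(A3). The deletion in (A4) changes neither the loss of the ranking nor the minimum loss, so (A4) holds.

For (A5), first let $t$ be finite and let $\y\in f_t(\q)$. Put $\ell_e=q_e$ if $\y$ overrules $e$, and $\ell_e=0$ otherwise. Raise the scores in a set $S$ by $t$. The loss of each overruled vote leaving $S$ falls by exactly $1$, and the loss of each vote entering $S$ rises by at most $1$. No other loss changes. Since $\y$ is optimal, (\ref{eq:hoffman}) holds, and the resulting circulation justifies $\y$.

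On $n$ alternatives $f_\infty$ coincides with $f_n$, so it also satisfies (A5).

Finally, let $\y\in f_K(\q)$. By Observation~\ref{obs:kem}, the tied votes pair up into 2-cycles. Deleting them lowers the loss of every injective vector by the same amount. So $\y\in f_\infty(\q')$ for the remaining graph $\q'$. Adding the deleted 2-cycles to a circulation that justifies $\y$ in $\q'$ gives one that justifies it in $\q$.
\end{proof}

In particular, every minimum feedback arc set is contained in a union of arc-disjoint cycles. For $t=\infty$ the step of raising $S$ is a familiar exchange across a cut. \citet{PVP} use it for Eulerian digraphs.

\subsection{An Example}

The following table gives the losses of the thirteen rankings of a directed triangle with one vote on each arc. Minima are in bold.
\begin{center}
\begin{tabular}{lcccc}
 & $L_1$ & $L_2$ & $L_t$, $3\le t\le\infty$ & $L_K$\\ \hline
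three linear orders along the cycle & \textbf{3} & \textbf{2} & \textbf{1} & \textbf{1}\\
three linear orders against the cycle & 4 & \textbf{2} & 2 & 2\\
six rankings with two tiers & \textbf{3} & \textbf{2} & 2 & 3/2\\
one ranking with a single tier & \textbf{3} & 3 & 3 & 3/2
\end{tabular}
\end{center}
A single 2-cycle $C_{ij}$, together with unvoted alternatives, distinguishes all of the rules. The optimal values of $|y_i-y_j|$ are $\{0,1\}$ for $f_1$ and $\{1,\dots,t-1\}$ for $f_t$ with $2\le t<\infty$. They are all positive integers for $f_\infty$, and all nonnegative integers for $f_K$.

\section{The Classification of Cycle-Removal Rules}\label{sec:class}

\begin{theorem}\label{thm:main}
Every rule that satisfies (A1)--(A5) is one of $f_1,f_2,\dots,f_\infty,f_K$.
\end{theorem}

Throughout this section $f$ satisfies (A1)--(A5). We show that the behavior of $f$ on a 2-cycle determines $f$. Subsection~\ref{sec:tools} describes this behavior by a set $D$ and a number $\tau$. The theorem then follows from three results.
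\begin{enumerate}
\item If $\tau=\infty$, then $f$ is $f_\infty$ or $f_K$ (Proposition~\ref{prop:kem}).
\item If $\tau<\infty$ and $0\in D$, then $f=f_1$ (Proposition~\ref{prop:hinge}).
\item If $\tau<\infty$ and $0\notin D$, then $f=f_\tau$ (Proposition~\ref{prop:stair}).
\end{enumerate}

\subsection{From Rankings to Scores}\label{sec:tools}

A \emph{completion} of a score vector $\y$ is obtained by adding new unvoted alternatives, with scores, so that the score values form an interval. We say that $\y$ is \emph{chosen} for $\q$, and write $\y\in F(\q)$, if its completions belong to $f(\q)$.

This does not depend on the completion. By (A1) we may assume that two completions use disjoint sets of new alternatives, and their union is then a completion too. Either one is recovered from the union by deletions of the kind in (A4), if we start with the alternatives farthest outside its range of scores.

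It follows that membership in $F(\q)$ depends only on the score differences among alternatives that appear in votes. In particular, every score vector is chosen for the empty vote graph. We may therefore introduce new alternatives with any scores whenever convenient.

The map $F$ agrees with $f$ on rankings, and it inherits (A1) and (A5). It inherits (A2) because any two score vectors have completions on a common set. From (A3) we obtain, for all $\q$ and $\q'$,
\begin{equation}\label{eq:cont}
F(\q)\cap F(\lambda\q+\q')\neq\emptyset\quad\text{for some integer }\lambda\ge1.
\end{equation}

\begin{lemma}[Exchange]\label{lem:ex}
Suppose that $\p_1+\dots+\p_r=\p'_1+\dots+\p'_s$, that $\y$ is chosen for every $\p_l$, and that $\y'$ is chosen for every $\p'_l$. Then both $\y$ and $\y'$ are chosen for all of these vote graphs.
\end{lemma}

\begin{proof}
By (A2), the value of $F$ on the common sum equals both $\bigcap_l F(\p_l)$ and $\bigcap_l F(\p'_l)$.
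\end{proof}

The scores on a directed cycle of length $k\ge2$ are described, up to a constant, by the values $a_e(\y)$ along the cycle. We call this cyclic sequence $(a_1,\dots,a_k)$ a \emph{word}. The words of length $k$ are exactly the integer sequences with sum $k$. A word is \emph{good} if its scores are chosen for the cycle. Let
\[
D=\{\,|y_i-y_j| : \y\in F(C_{ij})\,\}.
\]
By neutrality, $\y\in F(C_{ij})$ if and only if $|y_i-y_j|\in D$.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item A score vector is chosen for a single vote if and only if it upholds that vote.
\item The word $(k,0,\dots,0)$ is good for every $k\ge2$.
\item There is $\tau\in\{2,3,\dots,\infty\}$ such that $D\setminus\{0\}=\{d\in\Z:1\le d<\tau\}$.
\item Let $\y\in F(\q)$. Suppose that each vote of $\q$ is either upheld by both $\y$ and $\y'$, or reversed by both with score differences less than $\tau$. Then $\y'\in F(\q)$.
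\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a path $v_1\to\dots\to v_k$, and let $\q$ be either the vote $(v_1,v_k)$ or the cycle $Z=P+(v_k,v_1)$. Every circulation in $\lambda\q+P$ leaves at least one vote on each arc of $P$. By (A5), the only chosen ranking of this graph is the linear order $v_1,\dots,v_k$. By (A3), this order is chosen for $\q$. This proves part 2. Since $k$ is arbitrary, it also proves the ``if'' direction of part 1. The other direction follows from (A5).

Part 2 gives $1\in D$. Suppose that $k\in D$ with $k\ge2$. Let $\y$ decrease strictly along $P$ with $y_{v_1}-y_{v_k}=k$, and let $\y'$ decrease along $P$ in unit steps. In the identity $C_{v_1v_k}+P=Z+(v_1,v_k)$, the vector $\y$ is chosen for both terms on the left and $\y'$ for both terms on the right. Lemma~\ref{lem:ex} gives $k-1\in D$, which proves part 3.

For part 4, let $\rr$ contain the opposite of each reversed vote. Then $\y$ is chosen for $\q$ and for each vote of $\rr$. The graph $\q+\rr$ is also a sum of 2-cycles and single votes for which $\y'$ is chosen. Apply Lemma~\ref{lem:ex}.
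\end{proof}

We will compare two fixed score vectors $\y$ and $\y'$ as follows. Let $M$ be the set of vote graphs for which both are chosen. These graphs may use new alternatives, with any prescribed scores under $\y$ and $\y'$. By (A2), $M$ is closed under addition. For integer combinations of arcs, write $\p\equiv\p'$ if $\p-\p'$ is a difference of two members of $M$. Every arc upheld by both vectors is congruent to $0$. This congruence plays the role of the separating hyperplanes of \citet{Young} and \citet{YL}.

\begin{lemma}\label{lem:cong}
Let $\alpha$ be an arc that $\y$ overrules and $\y'$ upholds. If $\y\in F(\q)$ and $\q\equiv\Delta\alpha$ for an integer $\Delta\ge0$, then $\Delta=0$ and $\y'\in F(\q)$.
\end{lemma}

\begin{proof}
Write $\q+\m=\Delta\alpha+\m'$ with $\m,\m'\in M$. By Lemma~\ref{lem:ex}, $\y'\in F(\q)$. If $\Delta>0$, the same lemma gives $\y\in F(\alpha)$, which is false.
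\end{proof}

\subsection{The Case of Kemeny's Method}

\begin{proposition}\label{prop:kem}
Let $\tau=\infty$. Then $f=f_K$ if $0\in D$, and $f=f_\infty$ otherwise.
\end{proposition}

\begin{proof}
\emph{Injective vectors.} Let $\y\in F(\q)$ and $\y'$ be injective, and let $\Delta=L_\infty(\y;\q)-L_\infty(\y';\q)$. We claim that $\Delta\le0$, and that $\y'\in F(\q)$ if $\Delta=0$. By Lemma~\ref{lem:basic}(4) we may multiply both vectors by $3$. By parts 2 and 4 of that lemma, a vector is chosen for a cycle whenever it reverses one arc and upholds the others.

Call an arc $(i,j)$ \emph{contested} if $\y$ reverses it and $\y'$ upholds it. Associate with it the pair of intervals $([y_i,y_j],[y'_j,y'_i])$. Suppose that two contested arcs $(i,j)$ and $(k,l)$ satisfy
\[
y_i<y_k<y_l<y_j\qquad\text{and}\qquad y'_l<y'_j<y'_i<y'_k .
\]
On the cycle $i\to j\to l\to k\to i$, the vector $\y$ overrules only $(i,j)$, and $\y'$ overrules only $(l,k)$. So this cycle lies in $M$, and $(i,j)+(l,k)\equiv0$. Since $C_{kl}\in M$, we get $(i,j)\equiv(k,l)$.

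Now take any two contested arcs whose interval pairs $(I,I')$ and $(J,J')$ consist of intervals of length at least $3$. Choose unit intervals $I'_0$ and $J_0$ with integer endpoints in the interiors of $I'$ and $J$. Choose an interval $B$ containing $I,I',J,J'$ in its interior. Introduce new contested arcs with interval pairs $(B,I'_0)$ and $(J_0,B)$. The previous paragraph applies to each consecutive two of
\[
(I,I'),\qquad (B,I'_0),\qquad (J_0,B),\qquad (J,J').
\]
So all such arcs are congruent to one contested arc $\alpha$.

Every 2-cycle on $V$ lies in $M$. Hence a vote reversed only by $\y'$ is congruent to $-\alpha$, and a vote reversed by both vectors is congruent to $0$. Therefore $\q\equiv\Delta\alpha$, and the claim follows from Lemma~\ref{lem:cong}.

\emph{Ties.} For an arbitrary $\y$, let $\rr$ contain the opposite of each vote that $\y$ reverses. Then $\q+\rr$ consists of upheld votes, 2-cycles joining different scores, and tied votes.

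Suppose that $\y\in F(\q)$, and let $\y'$ be a refinement of $\y$. Add up $\pi(\q)+\pi(\rr)$ over all permutations $\pi$ of $V$ that preserve $\y$. The vector $\y$ is chosen for every term. In the sum, the tied votes pair up into 2-cycles. So the sum also decomposes into 2-cycles and votes upheld by $\y$, and $\y'$ is chosen for all of these. Lemma~\ref{lem:ex} shows that $\y'\in F(\q)$, and that $0\in D$ if $\y$ ties a vote.

In particular, $F(\q)$ contains an injective vector. By the claim, its injective members are exactly the Kemeny orders. Thus every refinement of a chosen vector is a Kemeny order, and a chosen vector ties no vote unless $0\in D$.

Conversely, suppose that $\y$ has these two properties. By Observation~\ref{obs:kem}, its tied votes pair up into 2-cycles. So $\q+\rr$ is a sum of votes and 2-cycles for which $\y$ is chosen. A refinement of $\y$ is chosen for both $\q$ and $\rr$, so Lemma~\ref{lem:ex} gives $\y\in F(\q)$. Observation~\ref{obs:kem} now identifies the rule.
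\end{proof}

\subsection{The Shift Lemma}

For the rest of this section $\tau$ is finite. This allows us to fix score differences by votes.

A \emph{ruler} is a path $u_0\to u_1\to\dots\to u_{\tau-1}$ together with the 2-cycle $C_{u_0u_{\tau-1}}$. By Lemma~\ref{lem:basic} and (A2), the vectors chosen for a ruler are those that uphold the path and have $y_{u_0}-y_{u_{\tau-1}}<\tau$. These are exactly the vectors with $y_{u_l}=y_{u_0}-l$ for all $l$.

Given scores $\y$ on a set $U$, add a new alternative $b_h$ with score $h$ for each integer $h$ with $\min\y-\tau<h\le\max\y$. For each old or new alternative $u$ with score at least $\min\y$, place a ruler on $u,b_{y_u-1},\dots,b_{y_u-\tau+1}$. We call the sum of these rulers a \emph{frame} for $U$. It is connected, so its chosen vectors are exactly the translates of the given scores.

The next lemma is the main use of cycle removal.

\begin{lemma}[Shift]\label{lem:shift}
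Let $e$ and $e'$ be distinct positions of a good word, with $a_e\ge1$. There is an integer $\sigma$ such that subtracting $\sigma$ from $a_e$ and adding it to $a_{e'}$ gives a good word. If $0\notin D$, we can take $\sigma=\tau$. If $0\in D$, we can take some $\sigma$ with $1\le\sigma\le\tau-1$.
\end{lemma}

\begin{proof}
Let $\y$ realize the word on a cycle $Z$. Let $S$ be the set of nodes on the path of $Z$ from the head of $e'$ to the tail of $e$, and let $T$ be the set of the other nodes. Add a new alternative $v$ with score $0$ to $T$. For each $d\in D$, add a new alternative $u_d$ with score $-d$ to $S$. Take disjoint frames for $S$ and $T$, and add their new alternatives to $S$ and $T$, respectively. Let $Q$ be the sum of $Z$, the two frames, and the 2-cycles $C_{u_dv}$ for $d\in D$. The vector $\y$ is chosen for every term, so $F(Q)$ is the intersection of their chosen sets.

By (\ref{eq:cont}) there is $\y'\in F(Q)\cap F(\lambda Q+(u_1,v))$. Because of the frames, we may assume that $\y'$ arises from $\y$ by adding a constant $\sigma$ on $S$. Because of the 2-cycles,
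\begin{equation}\label{eq:offset}
|\sigma-d|\in D\qquad\text{for all }d\in D .
\end{equation}

In $\lambda Q+(u_1,v)$, one more vote leaves $S$ than enters it. So after any circulation is deleted, some arc leaving $S$ remains. By (A5), $\y'$ upholds such an arc. The arcs leaving $S$ are $e$ and the arcs $(u_d,v)$, and $\y$ overrules all of them. Hence $\sigma>0$.

If $0\in D$, then (\ref{eq:offset}) with $d=0$ gives $\sigma\le\tau-1$. If $0\notin D$, then (\ref{eq:offset}) gives $\sigma\notin D$ and, with $d=1$, also $\sigma\le\tau$. So $\sigma=\tau$. In both cases $\y'\in F(Z)$ realizes the required word.
\end{proof}

\subsection{The Case of Maximum Circulation}

\begin{proposition}\label{prop:hinge}
If $\tau<\infty$ and $0\in D$, then $f=f_1$.
\end{proposition}

\begin{proof}
Suppose that $\tau\ge3$. By Lemmas~\ref{lem:basic}(2) and~\ref{lem:shift}, a word $(\tau-\sigma,\sigma,0,\dots,0)$ with $1\le\sigma\le\tau-1$ is good. Let $\y$ realize it on a cycle $Z$. One of the two positive entries is at least $2$, say the one on the arc $(i,j)$. Let $P$ be the rest of the cycle, so that $Z+(j,i)=C_{ij}+P$. The vector $\y$ is chosen for both terms on the left. A vector that decreases along $P$ in unit steps is chosen for both terms on the right. By Lemma~\ref{lem:ex}, $\y\in F(P)$. This is impossible, because $\y$ overrules an arc of $P$. Hence $D=\{0,1\}$, and Lemma~\ref{lem:shift} holds with $\sigma=1$.

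Every nonnegative word can be reached from $(k,0,\dots,0)$ by unit shifts, so it is good. Suppose that some good word has a negative entry. By unit shifts from the entries that exceed their targets, all of which are positive, we reach the good word $(-1,3,1,\dots,1)$. In its score vector $\y$, one node lies two levels below all the others, which are tied. Under $\y$ the reversed cycle has the same word. The two cycles add up to a sum of 2-cycles, and a constant vector is chosen for each 2-cycle. By Lemma~\ref{lem:ex}, so is $\y$. This gives $2\in D$, a contradiction. So the good words are exactly the nonnegative ones.

Now let $\q$ be arbitrary, and let $\x$ be an integer maximum circulation. Decompose $\x$ into cycles and $\q-\x$ into single votes. A score vector is chosen for all of these terms if and only if it satisfies (\ref{eq:cs}). Such vectors exist, so by (A2) they form $F(\q)$.
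\end{proof}

\subsection{The Intermediate Cases}

It remains to consider $0\notin D$ and $t:=\tau<\infty$. Note that $t\ge2$. We first show that the optimal words of $f_t$ are good. We then compare score vectors under a restriction, and finally remove the restriction.

Define the \emph{slack} of an integer $a$ as $t\,c_t(a)-a$. It is nonnegative, and it is at most $t-1$ if and only if $a\ge1-t$. A word is \emph{tight} if its total slack is at most $t-1$. Equivalently, its loss is $\lceil k/t\rceil$.

\begin{lemma}\label{lem:tight}
Every tight word is good.
\end{lemma}

\begin{proof}
Call a tight word \emph{plain} if all entries except possibly one, say $a_1$, are multiples of $t$. These multiples are nonnegative. Starting from $(k,0,\dots,0)$, move $t$ units at a time from the first entry to the others. Before each move the first entry is at least $a_1+t\ge1$. So plain words are good by Lemma~\ref{lem:shift}.

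Suppose that a tight word has an entry greater than $t$. The entries have mean $1$, so another entry lies between $1-t$ and $0$. Move $t$ units from the former to the latter. This preserves all slacks and reduces the number of nonpositive entries. The receiving entry becomes positive, so Lemma~\ref{lem:shift} can undo the move. By induction we may assume that all entries are at most $t$.

If some entry equals $1$, it has slack $t-1$. All other entries then have slack $0$, so the word is plain. Otherwise every positive entry lies between $2$ and $t$, and some entry is nonpositive. Replace each positive entry by $t$. Replace one nonpositive entry by the negative of the total slack, and the other nonpositive entries by $0$. The result is a plain word of the same length. The original word is then good by Lemma~\ref{lem:basic}(4).
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\y\in F(\q)$. Suppose that each vote $e$ of $\q$ is either upheld by both $\y$ and $\y'$, or has $a_e(\y)\ge 1-t$ and $a_e(\y')\ge1-t$. Then $L_t(\y;\q)\le L_t(\y';\q)$. If equality holds, then $\y'\in F(\q)$.
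\end{lemma}

\begin{proof}
The \emph{type} of an arc $e$ is the pair $(a_e(\y),a_e(\y'))$. Let $\delta(v)=y_v-y'_v$. Along an arc of type $(a,a')$, the value of $\delta$ changes by $a-a'$. An arc with $a,a'\le0$ is congruent to $0$. So is an arc of type $(t,t)$, because $t-1$ arcs of type $(0,0)$ complete it to a cycle in $M$.

Consider node-disjoint arcs $e_1,\dots,e_r$ such that $\delta$ has the same value at the head of each arc as at the tail of the next, cyclically. Suppose that their total slack is at most $t-1$ under each of $\y$ and $\y'$. We claim that
\begin{equation}\label{eq:close}
e_1+\dots+e_r\equiv0 .
\end{equation}
An arc of type $(0,0)$ lowers both scores by $1$, and an arc of type $(t,t)$ raises both by $t-1\ge1$. So paths of such arcs, through new alternatives, can join each head to the next tail. These arcs have no slack and are congruent to $0$. The resulting cycle lies in $M$ by Lemma~\ref{lem:tight}, which proves (\ref{eq:close}).

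Let $\alpha$ be an arc of type $(t,0)$ whose tail has $\delta=d$. Let $\beta$ be a disjoint arc of type $(0,t)$. If the head of $\beta$ has $\delta=d$, then (\ref{eq:close}) gives $\alpha+\beta\equiv0$. The same conclusion holds if the head of $\beta$ has $\delta=d+1$. To see this, apply (\ref{eq:close}) to $\alpha$, a new arc of type $(0,-1)$, $\beta$, and a new arc of type $(-1,0)$, in this order. The total slack is $1\le t-1$ under each vector. Since $d$ is arbitrary, all arcs of type $(t,0)$ are congruent to $\alpha$, and all arcs of type $(0,t)$ are congruent to $-\alpha$.

Now let $e$ have type $(a,a')$ with slacks $s,s'\le t-1$, and put $\Delta_e=c_t(a)-c_t(a')$. Follow $e$ by a new arc of type $(s-t+1,\,s'-t+1)$, which is congruent to $0$. Together the two arcs have slack $t-1$ under each vector, and they change $\delta$ by $t\Delta_e$. Return to the initial value of $\delta$ by $|\Delta_e|$ new arcs, of type $(0,t)$ if $\Delta_e>0$ and of type $(t,0)$ if $\Delta_e<0$. Then (\ref{eq:close}) gives $e\equiv\Delta_e\alpha$. This congruence also holds for a vote upheld by both vectors, where $\Delta_e=0$.

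Summing over all votes gives $\q\equiv\bigl(L_t(\y;\q)-L_t(\y';\q)\bigr)\alpha$. Apply Lemma~\ref{lem:cong}.
\end{proof}

Lemma~\ref{lem:compare} does not cover a vote that one vector overrules and the other upholds by a wide margin, since such a vote lies on no cycle that is tight for both. We will give each arc its own movable endpoint. The next two lemmas allow us to move these endpoints and to merge them again.

\begin{lemma}\label{lem:move}
Let $\y\in F(\q)$, and let $\y'$ differ from $\y$ only at $z$. If both vectors uphold every vote involving $z$, then $\y'\in F(\q)$.
\end{lemma}

\begin{proof}
Write $\q=\q_0+\p$, where $\p$ consists of the votes involving $z$. Let $\p'$ be a copy of $\p$ with a new alternative $z'$ in place of $z$. Consider the identity $(\q_0+\p)+\p'=(\q_0+\p')+\p$. The extension of $\y$ that gives $z'$ the score $y'_z$ is chosen for both terms on the left. The extension that gives $z'$ the score $y_z$ is chosen for both terms on the right. By Lemma~\ref{lem:ex}, the first extension is chosen for $\q_0+\p'$. By neutrality, $\y'\in F(\q)$.
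\end{proof}

\begin{lemma}\label{lem:merge}
Let $Q$ be a vote graph on $U$, and let $h$ map $U$ onto $W$ without identifying the two ends of any vote. Let $h(Q)$ be the image of $Q$, with multiplicities added. Suppose that $\y\circ h\in F(Q)$ for at least one $\y\in\Z^W$. Then, for every $\y\in\Z^W$, we have $\y\in F(h(Q))$ if and only if $\y\circ h\in F(Q)$.
\end{lemma}

\begin{proof}
Replace each $w\in W$ by $|U|$ copies. Let $B$ have $h(Q)_{ww'}$ votes from each copy of $w$ to each copy of $w'$. For $\y\in\Z^W$, let $\tilde\y$ give every copy of $w$ the score $y_w$.

Consider all injections that send each $u\in U$ to a copy of $h(u)$. By symmetry, the images of $Q$ under these injections add up to a positive integer multiple of $B$. The vector $\tilde\y$ is chosen for any one of these images if and only if $\y\circ h\in F(Q)$. By hypothesis the images have a common chosen vector. So (A2) shows that $\tilde\y\in F(B)$ if and only if $\y\circ h\in F(Q)$.

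Apply the same argument to the images of $h(Q)$ under all maps that send each $w$ to one of its copies. Since $F(h(Q))\neq\emptyset$, it shows that $\tilde\y\in F(B)$ if and only if $\y\in F(h(Q))$.
\end{proof}

\begin{proposition}\label{prop:stair}
If $t=\tau<\infty$ and $0\notin D$, then $f=f_t$.
\end{proposition}

\begin{proof}
Let $\q$ be a vote graph on $V$. For each $j\in V$, take a ruler that starts at $j$ and otherwise uses new alternatives. Call its second node $j^-$. For each arc $e=(i,j)$ with $q_e>0$, add a new alternative $z_e$. Let $R$ be the sum of the $n$ rulers and the votes $(z_e,j^-)$. Then $F(R)$ consists of the vectors that decrease in unit steps along every ruler and have $y_{z_e}\ge y_j$ for every $e=(i,j)$.

By (\ref{eq:cont}), we can choose $\lambda$ so that
\[
Q=\lambda R+\sum_{e=(i,j)}q_e\,(i,z_e)
\]
satisfies $F(Q)\cap F(R)\ne\emptyset$. For $\y\in\Z^V$, let $\hat\y\in F(R)$ be its extension with $\hat y_{z_e}=y_j$ for every $e=(i,j)$. Under a vector in $F(R)$ each ruler has loss $1$. Since $c_t$ is nondecreasing,
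\begin{equation}\label{eq:lift}
L_t(\y^\circ;Q)\ge\lambda n+L_t(\y^\circ;\q)\ \text{ for all }\y^\circ\in F(R),
\qquad L_t(\hat\y;Q)=\lambda n+L_t(\y;\q).
\end{equation}

Let $\y^\circ\in F(Q)\cap F(R)$, and let $\y$ minimize $L_t(\,\cdot\,;\q)$. We claim that $\y^\circ$ also minimizes $L_t(\,\cdot\,;\q)$ and that $\hat\y\in F(Q)$.

In each of $\y^\circ$ and $\hat\y$, whenever $z_e$ lies more than one level below the tail $i$ of $e$, raise it to one level below $i$. Both arcs at $z_e$ are upheld before and after the move. So the loss does not change, and by Lemma~\ref{lem:move} neither does membership in $F(Q)$. After these moves, both vectors have $a\ge0$ on the arcs $(i,z_e)$ and $a\in\{0,t,2-t\}$ on the arcs of the rulers. Both uphold the arcs $(z_e,j^-)$. Lemma~\ref{lem:compare} therefore gives $L_t(\y^\circ;Q)\le L_t(\hat\y;Q)$. By (\ref{eq:lift}) and the optimality of $\y$, equality holds and $\y^\circ$ minimizes $L_t(\,\cdot\,;\q)$. The equality case of Lemma~\ref{lem:compare} gives $\hat\y\in F(Q)$. This proves the claim.

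Let $h$ send each $z_e$ to the head of $e$ and fix all other alternatives. Then $h(Q)=\q+\lambda h(R)$. Every vector on $V$ has a unique extension in $F(h(R))$, so $F(h(Q))=F(\q)\cap F(h(R))$ by (A2). The claim supplies the hypothesis of Lemma~\ref{lem:merge}. Hence, for every $\y\in\Z^V$,
\[
\y\in F(\q)\iff\hat\y\in F(Q).
\]
By the claim, every minimizer of $L_t(\,\cdot\,;\q)$ is therefore chosen. Conversely, if $\y\in F(\q)$, then $\hat\y$ can serve as $\y^\circ$ in the claim, and so $\y$ is a minimizer.
\end{proof}

Propositions~\ref{prop:kem}, \ref{prop:hinge} and~\ref{prop:stair} prove Theorem~\ref{thm:main}.

\subsection{Independence of the Axioms}

None of the five axioms can be dropped. Each of the following rules satisfies the other four and is not on the list.
\begin{enumerate}
\item Without (A1): modify $f_\infty$ by charging $1/2$ for tied votes between one fixed pair of alternatives. This rule selects from $f_K$, so it satisfies (A5).
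\item Without (A2): choose $f_1(\q)\cup f_2(\q)$. This rule agrees with $f_1$ on a 2-cycle but not on a triangle.
\item Without (A3): among the rankings in $f_1(\q)$, choose those that overrule the fewest votes. This rule agrees with $f_2$ on a 2-cycle but not on a triangle.
\item Without (A4): choose only the linear orders in $f_\infty(\q)$.
\item Without (A5): choose all rankings.
\end{enumerate}

\section{Singling Out the Maximum Circulation Rule}\label{sec:select}

We now show that uniqueness and efficiency each distinguish $f_1$ from the other rules.

\subsection{One Circulation for All Chosen Rankings}

Axiom (A5) allows different chosen rankings to be justified by different circulations. Say that $f$ has \emph{common circulations} if, for every $\q$, one circulation justifies all rankings in $f(\q)$. The remaining votes then induce a single partial order that every chosen ranking extends.

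\begin{theorem}\label{thm:unique}
The rule $f_1$ is the only rule that satisfies (A1)--(A4) and has common circulations. The votes upheld by all rankings in $f_1(\q)$ are exactly those on strong arcs.
\end{theorem}

\begin{proof}
By (\ref{eq:cs}), any maximum circulation justifies all of $f_1(\q)$. In particular, strong arcs are always upheld. Suppose that $q_e>0$ and that $e$ is not strong. By strict complementary slackness, there is a real dual optimum $\y$ with $a_e(\y)>0$ \citep[Corollary~4]{AGHO}. Replace each $y_i$ by $\lfloor y_i+\theta\rfloor$, where $\theta$ is uniform in $[0,1)$. This preserves (\ref{eq:cs}), and it preserves $a_e$ in expectation. So some integer optimum overrules $e$. Closing its gaps gives a ranking in $f_1(\q)$ that overrules $e$.

A rule with common circulations satisfies (A5). By Theorem~\ref{thm:main}, it remains to exclude the other rules on the list. For each of them we construct a graph with a node that has one incoming vote and two outgoing votes, each of the two being overruled by some chosen ranking. No circulation contains both outgoing votes.

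First let $2\le t<\infty$. Take a frame for two alternatives $b$ and $w$ with scores $0$ and $3$. Let $R$ be the sum of this frame, the votes $(u_1,b)$ and $(u_2,b)$, and the 2-cycle $C_{u_1u_2}$. Let $\rho$ be the minimum loss on $R$, and put
\[
\q=2R+(w,v)+(v,u_1)+(v,u_2).
\]
A vector that is not optimal for $R$ has loss at least $2\rho+2$ on $\q$. In an optimum for $R$ with $y_b=0$, we have $y_w=3$, and $u_1$ and $u_2$ have distinct positive scores. One of these scores is at least $2$, so one of the last three votes is overruled. Hence the minimum loss is at least $2\rho+1$. It is attained by $y_v=y_{u_1}=2$ and $y_{u_2}=1$, which overrules $(v,u_1)$. By symmetry, another chosen ranking overrules $(v,u_2)$.

For $f_\infty$ and $f_K$ we use the 3-fence of \citet{GJR}. It has the votes $(u_i,v_i)$ and $(v_i,u_j)$ for all distinct $i,j\in\{1,2,3\}$. No arc lies on all three of its 4-cycles, so every linear order reverses at least two votes. Deleting $(u_3,v_3)$ and $(v_1,u_2)$ leaves an acyclic graph, so some Kemeny order reverses exactly these two votes. By symmetry, another Kemeny order reverses $(v_1,u_3)$. The node $v_1$ has only one incoming vote.
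\end{proof}

\subsection{Computational Complexity}

A ranking in $f_1(\q)$ can be found in polynomial time by network flow \citep{Tatti,AGHO}.

\begin{theorem}\label{thm:hard}
If $f$ satisfies (A1)--(A5) and $f\neq f_1$, then finding a ranking in $f(\q)$ is NP-hard.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $f$ is on the list, and any chosen ranking reveals the minimum loss. For $f_\infty$ and $f_K$ this is the size of a minimum feedback arc set, which is NP-hard to compute \citep{Karp}.

Let $2\le t<\infty$. Given an undirected graph with $m$ edges, replace each edge by a 2-cycle. The loss of $C_{ij}$ is at least $1$, and it is at least $2$ if $t$ divides $y_i-y_j$. These bounds hold with equality when all scores lie in $\{0,\dots,t-1\}$. So the minimum loss is $m$ plus the least number of monochromatic edges in a coloring with $t$ colors. Computing it solves the maximum cut problem for $t=2$, and decides $t$-colorability for $t\ge3$. Both problems are NP-hard \citep{GJS}.
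\end{proof}

\section{Conclusion}

The requirement that only cycles of votes be overruled says nothing about losses or optimization. Together with (A1)--(A4), it nevertheless determines the rule up to one parameter, the step $t$, and a convention for ties when $t=\infty$. Kemeny's method can be defended by the same cancellation argument as the maximum circulation method. What distinguishes the latter is that one cancellation serves for all of its outcomes, and that it can be computed efficiently.

The classification also applies to a variant suggested by \citet{AGHO}, in which all 2-cycles are deleted before a maximum circulation is removed. Regard this variant as the rule that applies $f_1$ to the graph of majority margins. It satisfies (A1), (A4) and (A5). It satisfies (A3) because adding $\q'$ changes the margins of $\lambda\q$ by an amount that is bounded independently of $\lambda$. It agrees with $f_K$ on a 2-cycle but not on a triangle, so by Theorem~\ref{thm:main} it violates reinforcement.

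Two questions are left open. Our proofs use sparse vote graphs, and we do not know whether further rules appear when every voter must submit a complete ranking. Our rules also return rankings with ties. A classification of reinforcing cycle-removal rules that may return arbitrary partial orders would require additional arguments.

\begin{thebibliography}{99}

\bibitem[Atkinson et~al.(2023)]{AGHO}
Atkinson, N., S.~C. Ganz, D.~S. Hochbaum, and J.~B. Orlin. 2023. ``The Strong Maximum Circulation Algorithm: A New Method for Aggregating Preference Rankings.'' arXiv:2307.15702.

\bibitem[Brandl and Peters(2019)]{BP}
Brandl, F., and D. Peters. 2019. ``An Axiomatic Characterization of the Borda Mean Rule.'' \emph{Social Choice and Welfare} 52: 685--707.

\bibitem[Garey et~al.(1976)]{GJS}
Garey, M.~R., D.~S. Johnson, and L. Stockmeyer. 1976. ``Some Simplified NP-Complete Graph Problems.'' \emph{Theoretical Computer Science} 1: 237--267.

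\bibitem[Gr\"otschel et~al.(1985)]{GJR}
Gr\"otschel, M., M. J\"unger, and G. Reinelt. 1985. ``On the Acyclic Subgraph Polytope.'' \emph{Mathematical Programming} 33: 28--42.

\bibitem[Gupte et~al.(2011)]{Gupte}
Gupte, M., P. Shankar, J. Li, S. Muthukrishnan, and L. Iftode. 2011. ``Finding Hierarchy in Directed Online Social Networks.'' \emph{Proceedings of the 20th International Conference on World Wide Web}, 557--566.

\bibitem[Hochbaum and Levin(2006)]{HL}
Hochbaum, D.~S., and A. Levin. 2006. ``Methodologies and Algorithms for Group-Rankings Decision.'' \emph{Management Science} 52: 1394--1408.

\bibitem[Hoffman(1960)]{Hoffman}
Hoffman, A.~J. 1960. ``Some Recent Applications of the Theory of Linear Inequalities to Extremal Combinatorial Analysis.'' \emph{Proceedings of Symposia in Applied Mathematics} 10: 113--127.

\bibitem[Karp(1972)]{Karp}
Karp, R.~M. 1972. ``Reducibility among Combinatorial Problems.'' In \emph{Complexity of Computer Computations}, 85--103. Plenum.

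\bibitem[Kemeny(1959)]{Kemeny}
Kemeny, J.~G. 1959. ``Mathematics without Numbers.'' \emph{Daedalus} 88: 577--591.

\bibitem[Lederer(2024)]{Lederer}
Lederer, P. 2024. ``Bivariate Scoring Rules: Unifying the Characterizations of Positional Scoring Rules and Kemeny's Rule.'' \emph{Journal of Economic Theory} 218.

\bibitem[Lederer et~al.(2024)]{LPW}
Lederer, P., D. Peters, and T. W\c{a}s. 2024. ``The Squared Kemeny Rule for Averaging Rankings.'' arXiv:2404.08474.

\bibitem[Perrot and Van~Pham(2013)]{PVP}
Perrot, K., and T. Van Pham. 2013. ``Feedback Arc Set Problem and NP-Hardness of Minimum Recurrent Configuration Problem of Chip-Firing Game on Directed Graphs.'' arXiv:1303.3708.

\bibitem[Smith(1973)]{Smith}
Smith, J.~H. 1973. ``Aggregation of Preferences with Variable Electorate.'' \emph{Econometrica} 41: 1027--1041.

\bibitem[Tatti(2017)]{Tatti}
Tatti, N. 2017. ``Tiers for Peers: A Practical Algorithm for Discovering Hierarchy in Weighted Networks.'' \emph{Data Mining and Knowledge Discovery} 31: 702--738. arXiv:1903.02999.

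\bibitem[Young(1975)]{Young}
Young, H.~P. 1975. ``Social Choice Scoring Functions.'' \emph{SIAM Journal on Applied Mathematics} 28: 824--838.

\bibitem[Young and Levenglick(1978)]{YL}
Young, H.~P., and A. Levenglick. 1978. ``A Consistent Extension of Condorcet's Election Principle.'' \emph{SIAM Journal on Applied Mathematics} 35: 285--300.

\bibitem[Zwicker(2016)]{Zwicker}
Zwicker, W.~S. 2016. ``Cycles and Intractability in a Large Class of Aggregation Rules.'' arXiv:1608.03999.

\end{thebibliography}

\end{document}
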